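# Asymmetric Team Learning in Convex Games: Square-Root Regret with Shared Randomness and No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex games in which a team of agents shares one cost but not one type of feedback. There are $N_z$ zeroth-order agents, with $d$-dimensional actions, that see only the common cost evaluation. The first-order agents also see their own partial gradients. Regret is measured against the best *joint* action of the team.

For bounded, Lipschitz, jointly convex costs chosen by an adaptive environment, we give an algorithm with regret $O((dN_z)^{3/2}\sqrt T\log^3T)$ with high probability. The agents share a random sequence and exchange no messages. For a fixed joint diameter and gradient bound, this guarantee does not depend on the number or the dimensions of the first-order agents. The computation is exponential in $dN_z$.

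Shared randomness is necessary. If one zeroth-order and $n$ first-order scalar agents randomize independently, the worst-case regret is $\Omega_n(T^{3/4-1/(8n+12)})$, even if they pool all past observations. If the first-order agents do not randomize, the optimal exponent is exactly $3/4$.

## I. Introduction

How quickly an agent learns in a repeated convex game depends on its feedback. With gradients, projected gradient descent has regret $O(\sqrt T)$ over $T$ episodes, in any dimension [2]. With cost evaluations alone, one-point gradient estimates give $O(T^{3/4})$ [3]. More elaborate methods restore the $\sqrt T$ rate at a price polynomial in the dimension $k$ [4]–[6]. The best known bound is $\widetilde O(k^{3/2}\sqrt T)$ [7], and a polynomial price is unavoidable [8].

Wang, Yi, Shen, Zavlanos and Johansson [1] introduced convex games in which both types of feedback are present. Their zeroth-order agents use one-point estimates, and their first-order agents take deterministic gradient steps. They prove individual regrets $O(N_z^{1/4}T^{3/4})$ and $O(\sqrt T)$, respectively, as well as convergence in strongly monotone games. Their results suggest that the price of missing gradients should be governed by the number of agents that lack them.

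Individual regret is a weak test of this principle, because each agent can treat all others as an adversary and use a single-agent algorithm. The principle is really tested when the agents must improve *together*. Consider the common cost $|x-y|+(x+y)/4$ on $[-1,1]^2$. Two agents that stay at the origin have zero individual regret, yet they lose $T/2$ against the best joint action.

We therefore ask whether a mixed team can attain $\sqrt T$ regret against its best joint action while paying only for its zeroth-order members. Neither obvious approach does so. Discarding the gradients gives a bound polynomial in the dimension of the whole team. Combining one-point estimates with gradient steps gives $T^{3/4}$. Moreover, the gradients are private, so no member can assemble the feedback of the team.

This paper makes three contributions.

1. We answer the question affirmatively for bounded, Lipschitz, jointly convex costs, provided that the members see the same cost evaluations and share a random sequence. Without communication, their regret is $\widetilde O((dN_z)^{3/2}\sqrt T)$. For a fixed joint diameter and gradient bound, this matches up to logarithms the best known guarantee when the first-order agents are absent. The feedback may be noisy and the costs nonsmooth.
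2. Under the same assumptions, we derive equilibrium guarantees. For example, two such teams in a convex–concave zero-sum game reach duality gap $\widetilde O(T^{-1/2})$ in their averaged play.
3. We show that the first-order agents must explore, in correlation with the zeroth-order agents. Under independent randomization and adaptive nonsmooth costs, adding one first-order teammate to a scalar zeroth-order agent raises the exponent from $1/2$ to at least $7/10$. The lower bound on the exponent tends to $3/4$ as more teammates are added.

Besides [1], the closest models are the following. Kjellqvist and Gattami [9] study learning in linear-quadratic teams whose members have the same type of feedback. Gladin et al. [10] study mixed oracles for centralized optimization of a fixed smooth objective. The bounds of [4]–[7] concern a single learner without gradients. In particular, the exponent $3/2$ for that case is due to [7].

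The zeroth-order part of our algorithm builds on the kernel and Gaussian core of Bubeck, Eldan and Lee [4]. We combine them with outlier removal [11] and an approximate form of Strassen's coupling theorem [12], [13]. The main new ingredient is the rule of the first-order agents. Each of them privately solves a fixed-point equation that keeps the zeroth-order estimates valid, although the function sampled by the zeroth-order agents is no longer convex. This rule draws on the weighting idea of [14] and the multiplicative update of [15]. The high-probability analysis uses a bonus as in [16] and auxiliary iterates as in [17].

Section II defines the problem and Section III gives the algorithm. Section IV bounds its regret, Section V treats teams without shared randomness, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Definition

The agents of a repeated game are partitioned into teams, and the members of a team have the same cost. The games of [1] correspond to teams of size one.

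Fix a team. Each of its $N_z\ge1$ zeroth-order agents acts in a compact convex subset of $\mathbb R^d$. Their joint action is $x\in\mathcal X\subset\mathbb R^k$, where $k=dN_z$. Each first-order agent $i\in\mathcal N_f$ chooses $y_i$ in a compact convex set $\mathcal Y_i$ of any finite dimension, with diameter $D_i>0$. Their joint action is $y\in\mathcal Y=\prod_i\mathcal Y_i$. All norms are Euclidean.

Inserting the actions of the agents outside the team gives a cost $f_t(x,y)$ in episode $t$. More generally, we let an *environment* choose $f_t$. It may randomize and use the whole past, but it does not see the current or future random draws of the team.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Y$ have diameter at most one, so that $\sum_iD_i^2\le1$. Each $f_t:\mathcal X\times\mathcal Y\to[0,1]$ is jointly convex and $1$-Lipschitz.

**Assumption 2.** After $(x_t,y_t)$ is played, all members observe the same number $c_t\in[0,1]$. Agent $i\in\mathcal N_f$ also observes its own block $g_{i,t}$ of a vector $g_t$ with $\|g_t\|\le1$. Conditionally on the past, the environment's choices and the team's current draws, the mean of $c_t$ is $f_t(x_t,y_t)$, and the mean of $g_t$ is a subgradient of $f_t(x_t,\cdot)$ at $y_t$.

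**Assumption 3.** The members know $\mathcal X$ and $T$. They share a sequence of independent uniform random variables, one for each episode.

Assumption 2 includes exact feedback. The agents send no messages and need not observe each other's actions.

The unit bounds are a normalization. With cost range $U$, Lipschitz and gradient bound $L_0$, and joint diameter $D$, our upper bounds are multiplied by $\max\{U,L_0D\}$. As for gradient descent, these quantities may themselves grow with the team.

The *team regret* is
$$
R(T)=\sum_{t=1}^Tf_t(x_t,y_t)-\min_{(x,y)\in\mathcal X\times\mathcal Y}\sum_{t=1}^Tf_t(x,y).\tag{1}
$$
Our goal is to bound it in terms of $k$ and $T$ alone. We write $\mathbb E_t$ for expectation given the past and the environment's choices for episode $t$.

## III. An Asymmetric Team Learning Algorithm

Let $T\ge3$ and $\delta\in(0,1)$. For a sufficiently large universal constant $C_0$, set
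$$
\lambda=\frac1{C_0k\log^2T},\qquad \Gamma=k\log(3T)+\log\frac4\delta,\qquad \eta=\lambda\sqrt{\frac{\Gamma}{T\log T}}.
$$
We assume $\lambda\ge1/T$, since otherwise arbitrary play satisfies our regret bound. Fix a $1/T$-net $\mathcal G\subseteq\mathcal X$ with $|\mathcal G|\le(3T)^k$.

Each $u\in\mathcal G$ is a candidate for the best action of the zeroth-order agents. It is tested by moving a random point $Z$ a fraction $\lambda$ of the way toward $u$.

**Definition 1.** Let $q$ be a probability vector on $S\subseteq\mathcal G$. A *kernel* for $q$ consists of laws $\mathbb P_u$, $u\in S$, and $\mathbb P_\circ$ of a pair $(Z,X)\in\mathcal G^2$, all with the same $Z$-marginal. With $K_u$ and $K$ denoting their $X$-marginals, we require:

- **(K1)** $\mathbb E_u\|X-(1-\lambda)Z-\lambda u\|\le6/T$ for all $u\in S$.
- **(K2)** $K=\sum_uq(u)K_u$ and $\mathbb E_\circ\|\mathbb E_\circ[X\mid Z]-Z\|\le6/T$.
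- **(K3)** $K_u(x)\le5K_{u'}(x)$ for all $u,u'\in S$ and $x\in\mathcal G$.

**Lemma 1.** *For every probability vector $p$ on $\mathcal G$, there is a set $S$ with $p(S)\ge1/2$ such that $p(\cdot\mid S)$ has a kernel.*

All members maintain the same distribution $p_t$ on $\mathcal G$. Following a fixed common rule, they repeatedly apply Lemma 1 to $p_t$ conditioned on the points not yet covered. They stop when the uncovered mass is below $400\eta/\lambda$. This produces disjoint sets, called *layers*, each with a kernel and with mass at least $200\eta/\lambda$. Each step at least halves the uncovered mass and $\eta/\lambda\ge T^{-1/2}$, so there are at most $\log T$ layers.

For a map $Y$ on the support of $K$, define
$$
\bar Y(z)=\mathbb E_\circ[Y(X)\mid Z=z],\qquad (Q_uY)(x)=\mathbb E_u[\bar Y(Z)\mid X=x].
$$
For every candidate $u$, first-order agent $i$ privately stores a weight $w_{i,t}(u)>0$ and a matching action $v_{i,t}(u)\in\mathcal Y_i$. Its *response map* on a layer $S$ is the solution of
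$$
Y_{i,t}(x)=\frac{\sum_{u\in S}w_{i,t}(u)K_u(x)\big[(1-\lambda)(Q_uY_{i,t})(x)+\lambda v_{i,t}(u)\big]}{\sum_{u\in S}w_{i,t}(u)K_u(x)}.\tag{2}
$$
By (K3), all $K_u$ have the same support. The right side of (2) preserves $\mathcal Y_i$-valued maps and is a $(1-\lambda)$-contraction in the supremum norm. Hence the solution exists, is unique and is feasible.

> **Algorithm 1: Asymmetric team learning**
>
> Start with $p_1$ uniform, $w_{i,1}(u)=1$, and arbitrary $v_{i,1}(u)\in\mathcal Y_i$. In episode $t=1,\dots,T$:
>
> 1. Using the shared randomness, draw a layer $S_t$ with probability equal to its mass $m_t=p_t(S_t)$, and then draw $x_t$ from its marginal $K$. With the remaining probability the episode is *idle*: the agents play arbitrary actions and update nothing.
> 2. The zeroth-order agents play their blocks of $x_t$. First-order agent $i$ plays $y_{i,t}=Y_{i,t}(x_t)$.
> 3. All agents observe $c_t$ and apply (3).
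> 4. First-order agent $i$ observes $g_{i,t}$ and applies (4) and (5).

For $u\in S_t$, put
$$
a_t(u)=\frac1{\lambda m_t},\qquad r_t(u)=\frac{K_u(x_t)}{K(x_t)}.
$$
For all other $u$, and in idle episodes, set these quantities and every expression multiplied by them to zero. Then $\eta a_t(u)\le1/200$ and $0\le r_t(u)\le5$.

The common update uses cost evaluations only:
$$
\begin{aligned}
\ell_t(u)&=a_t(u)\,(r_t(u)-1+\lambda)\,c_t,\\
p_{t+1}(u)&\propto p_t(u)\exp\!\big(-\eta\ell_t(u)+200\eta^2a_t(u)^2\big).
\end{aligned}\tag{3}
$$
Agent $i\in\mathcal N_f$ updates its matching actions by
$$
\begin{aligned}
b_{i,t}(u)&=\lambda a_t(u)r_t(u)g_{i,t},\\
v_{i,t+1}(u)&=\mathcal P_{\mathcal Y_i}\big(v_{i,t}(u)-\eta b_{i,t}(u)\big),
\end{aligned}\tag{4}
$$
where $\mathcal P$ denotes projection. It updates its weights by
$$
\begin{aligned}
h_{i,t}(u)&=a_t(u)r_t(u)\big\langle g_{i,t},\,y_{i,t}-(1-\lambda)(Q_uY_{i,t})(x_t)-\lambda v_{i,t}(u)\big\rangle,\\
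w_{i,t+1}(u)&=w_{i,t}(u)\big(1+\eta h_{i,t}(u)/D_i^2\big).
\end{aligned}\tag{5}
$$
If $10\eta\|g_{i,t}\|>\lambda m_tD_i$, the agent skips the weight update. In all other episodes $|\eta h_{i,t}(u)/D_i^2|\le1/2$, so the weights remain positive.

The bracket in (2) is the action that the test of candidate $u$ asks of agent $i$. Different candidates ask for different actions, and the agent plays a weighted compromise. Its gradient then reveals which candidates the compromise has disadvantaged, and (5) gives them more influence in later episodes. No other agent needs to know these weights.

## IV. Regret Results for Convex Games

We omit the index $i$ to denote vectors stacked over $\mathcal N_f$. The zeroth-order agents sample the function $x\mapsto f_t(x,Y_t(x))$, which need not be convex. Consequently, the mean of $\ell_t(u)$ need not be a lower estimate of the cost of $u$. A gradient correction repairs this. For $v\in\mathcal Y$, define
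$$
L_t(u,v)=\ell_t(u)+a_t(u)r_t(u)\big\langle g_t,\,(1-\lambda)(Q_uY_t)(x_t)+\lambda v-y_t\big\rangle.\tag{6}
$$

**Lemma 2.** *Let Assumptions 1–3 hold. For all $u\in\mathcal G$ and $v\in\mathcal Y$,*
$$
\mathbb E_tL_t(u,v)\le f_t(u,v)+\frac{12}{\lambda T}.
$$

The zeroth-order agents cannot compute this correction. The next lemma shows that the first-order agents make it unnecessary.

**Lemma 3.** *Let Assumptions 1–3 hold, and put $V(u)=\sum_ta_t(u)^2$. On every sample path, for all $u\in\mathcal G$ and $v\in\mathcal Y$,*
$$
\sum_{t=1}^T\big(\ell_t(u)-L_t(u,v)\big)\le\frac{\log|\mathcal G|+1/2}{\eta}+51\eta V(u).
$$

These lemmas lead to the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, with $T\ge3$ and $k=dN_z$. There is a universal constant $C$ such that, against every environment, Algorithm 1 satisfies*
$$
R(T)\le B(k,T,\delta):=C\,k\log^{5/2}T\,\sqrt{T\big(k\log T+\log(1/\delta)\big)}
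$$
*with probability at least $1-\delta$. In particular, the choice $\delta=1/T$ gives*
$$
\mathbb E R(T)=O\big((dN_z)^{3/2}\sqrt T\log^3T\big).
$$

*Proof sketch.* Lemmas 2 and 3 bound the cumulative estimate of each candidate $u$ by the cost of every joint action $(u,v)$, up to terms of order $\Gamma/\eta+\eta V(u)+\eta T$. The variance $V(u)$ can be large for a candidate that is rarely tested, but the bonus in (3) cancels it. What remains is the variance averaged under $p_t$. Each layer contributes $\lambda^{-2}$ to its expectation in each episode. ∎

The dependence on $T$ is optimal up to logarithms, since order $\sqrt T$ is necessary even with full gradients. The zeroth-order agents run the same rule whether they have many first-order teammates or none.

**Corollary 1.** *Let $J$ teams, each satisfying Assumptions 1–3, run Algorithm 1 with independent random sequences. Let $k_j$ be the zeroth-order dimension of team $j$, and put $\varepsilon_j=B(k_j,T,\delta)/T$. With probability at least $1-J\delta$:*

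1. *Under the empirical distribution of play, team $j$ gains at most $\varepsilon_j$ from any fixed joint deviation.*
2. *If $J=1$ and the cost is fixed, the averaged action minimizes it to within $\varepsilon_1$.*
3. *If $J=2$ and the teams have fixed costs $f(z^1,z^2)$ and $1-f(z^1,z^2)$, their averaged actions satisfy*
$$
\max_{z^2}f(\bar z^1,z^2)-\min_{z^1}f(z^1,\bar z^2)\le\varepsilon_1+\varepsilon_2.
$$

## V. Regret Results without Shared Randomness

In Algorithm 1, the first-order agents respond to the *current* exploratory action $x_t$. We now show that such correlation cannot be avoided.

The *transcript* is the list of all past actions and feedback of the team. An algorithm *randomizes independently* if, given the transcript, the members' actions are independent, with laws determined by the transcript. This covers agents with private random sources, even if they broadcast their actions and feedback after every episode. Define
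$$
\bar R(T)=\sup_{(x,y)}\mathbb E\sum_{t=1}^T\big(f_t(x_t,y_t)-f_t(x,y)\big)\le\mathbb ER(T).
$$

**Theorem 2.** *Consider one zeroth-order agent and $n\ge1$ first-order agents, each with action set $[0,n^{-1/2}]$. There are constants $c_n,C_n>0$ such that the following hold for every $T$.*

1. *For every algorithm that randomizes independently, some adaptive environment satisfying Assumptions 1 and 2, with exact feedback, gives*
$$
\bar R(T)\ge c_nT^{\frac34-\frac1{8n+12}}.
$$
2. *If, in addition, one of the first-order agents always plays a deterministic function of the transcript, some such environment gives $\bar R(T)\ge c_nT^{3/4}$.*
3. *There is an algorithm in which only the zeroth-order agent randomizes and $\bar R(T)\le C_nT^{3/4}$ against every environment satisfying Assumptions 1 and 2.*

*Proof sketch.* The cost has a narrow valley along the diagonal, with a small slope of unknown sign. Independent exploration usually leaves the valley, so it must be small or rare. Outside the valley we clip the effect of the slope on the cost value. We do so while preserving convexity, in such a way that the partial gradients reveal the sign only when all agents move far at once. ∎

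A narrow informative region also appears in the single-learner construction of [8]. There its location is hidden. Here the location is known, and independence prevents the team from exploring along it. Part 2 applies to every algorithm with the structure of [1], whatever estimator its zeroth-order agent uses.

## VI. Conclusion

A team with a common convex cost, common cost evaluations and shared randomness can attain square-root regret against its best joint action without communicating. Under the normalization of Section II, only its zeroth-order members enter the bound. Without shared randomness, a single first-order teammate already changes the exponent of the horizon.

These results concern information rather than computation. Algorithm 1 stores up to $(3T)^{dN_z}$ candidates and uses exact kernels and fixed points, and we do not give a polynomial-time version. The exact exponent under independent randomization for fixed $n$ also remains open.

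## Appendix

We use the standard bound for projected gradient steps $v_{t+1}=\mathcal P(v_t-\eta b_t)$ on a convex set of diameter at most one [2]. For every $v$ in the set,
$$
\sum_t\langle b_t,v_t-v\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|b_t\|^2.\tag{7}
$$

### A. Proof of Lemma 1

Since $\lambda\ge1/T$, we have $T\ge C_0k$. Put $\theta=T^{-3}$ and $R_0^2=2k\log(2/\theta^2)\le14k\log T$.

**Step 1: Removing outliers.** For a nonempty $S\subseteq\operatorname{supp}p$, let $\mu_S$ be the mean of $p(\cdot\mid S)$, and let
$$
M_S=\theta^2I+\sum_{u\in S}p(u)(u-\mu_S)(u-\mu_S)^\top.
$$
Start with $S=\operatorname{supp}p$. While some $u\in S$ satisfies $(u-\mu_S)^\top M_S^{-1}(u-\mu_S)>R_0^2$, delete it. A singleton has no such point, so $S$ never becomes empty.

Centering at the mean minimizes the second-moment matrix. Hence
$$
M_{S\setminus\{u\}}\preceq M_S-p(u)(u-\mu_S)(u-\mu_S)^\top,
$$
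and each deletion multiplies the determinant by at most $1-p(u)R_0^2\le e^{-p(u)R_0^2}$. The determinant stays in $[\theta^{2k},2^k]$. The total deleted mass is therefore at most $k\log(2/\theta^2)/R_0^2=1/2$.

For the final set $S$, let $q=p(\cdot\mid S)$, $\mu=\mu_S$ and $M=\operatorname{Cov}(q)+\theta^2I$. Since $M\succeq M_S$, we have $\|M^{-1/2}(u-\mu)\|\le R_0$ on $S$.

**Step 2: A Gaussian core.** Let $\xi\sim N(0,I)$ and $U\sim q$ be independent. Set
$$
A=\tfrac{\sqrt\lambda}{4}M^{1/2},\qquad s_u=4\sqrt\lambda\,M^{-1/2}(u-\mu),
$$
$$
Z^0=\mu+\frac{A\xi}{1-\lambda},\qquad X_u^0=(1-\lambda)Z^0+\lambda u=\mu+A(\xi+s_u).
$$
Then
$$
\mathbb Es_U=0,\qquad \mathbb Es_Us_U^\top=16\lambda(I-\theta^2M^{-1}),\qquad \|s_u\|^2\le\frac{224}{C_0\log T}.
$$

Let $\varphi$ be the standard Gaussian density. Let $\varphi'$ be the density of $N(s,I)$ with $\|s\|^2\le224/(C_0\log T)$, or of $N(0,(1+\tau)I)$ with $0\le\tau\le3\lambda$. For sufficiently large $C_0$,
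$$
\{\varphi'/\varphi\notin[1/2,2]\}\ \text{ has mass at most }\theta^2\text{ under both }\varphi\text{ and }\varphi'.\tag{8}
$$
Indeed, in the first case the log-ratio is Gaussian, with variance $\|s\|^2$ and mean $\pm\|s\|^2/2$. In the second case its absolute value at $z$ is at most $\frac{3\lambda}2\max\{k,\|z\|^2\}$. This exceeds $1/2$ with probability at most $\Pr(\chi_k^2>1/(6\lambda))\le2^{k/2}e^{-1/(24\lambda)}$.

**Step 3: Convex domination.** We claim that every convex $1$-Lipschitz function $\phi:\mathbb R^k\to\mathbb R$ satisfies
$$
\mathbb E\phi(Z^0)\le\mathbb E\phi(X_U^0)+T^{-2}.\tag{9}
$$
Let $\phi_\theta$ be its convolution with $N(0,\theta^2I)$. Then $|\phi_\theta-\phi|\le\theta\sqrt k$ and $0\preceq\nabla^2\phi_\theta\preceq I/\theta$. Put $\Phi(z)=\phi_\theta(\mu+Az)$ and $H=\mathbb E\nabla^2\Phi(\xi)$. We have
$$
0\preceq\nabla^2\Phi\preceq\frac{\lambda M}{16\theta}\preceq\frac I\theta,\qquad \operatorname{tr}(HM^{-1})\le\frac1\theta.
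$$
By (8), for $0\le\alpha\le1$ and $0\le\tau\le3\lambda$,
$$
\mathbb E\nabla^2\Phi(\xi+\alpha s_u)\succeq\tfrac12H-\theta I,\qquad
\mathbb E\nabla^2\Phi(\sqrt{1+\tau}\,\xi)\preceq2H+\theta I.
$$
Taylor's formula with integral remainder and $\mathbb Es_U=0$ give
$$
\mathbb E\Phi(\xi+s_U)-\mathbb E\Phi(\xi)
\ge\tfrac12\operatorname{tr}\!\big[(\tfrac12H-\theta I)\,\mathbb Es_Us_U^\top\big]
\ge4\lambda\operatorname{tr}H-2\theta.
$$
With $\tau_0=(1-\lambda)^{-2}-1\le3\lambda$, the heat equation gives
$$
\mathbb E\Phi\Big(\frac{\xi}{1-\lambda}\Big)-\mathbb E\Phi(\xi)
=\frac12\int_0^{\tau_0}\operatorname{tr}\mathbb E\nabla^2\Phi(\sqrt{1+\tau}\,\xi)\,d\tau
\le3\lambda\operatorname{tr}H+\theta.
$$
Subtracting and undoing the convolution leaves an error of at most $(3+2\sqrt k)\theta\le T^{-2}$. This proves (9).

Apply (9) to $\phi=\operatorname{dist}(\cdot,\mathcal X)$. Convexity gives $\phi(X_u^0)\le(1-\lambda)\phi(Z^0)$. Therefore, for every $u\in S$,
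$$
\mathbb E\operatorname{dist}(X_u^0,\mathcal X)\le\mathbb E\operatorname{dist}(Z^0,\mathcal X)\le\frac1{\lambda T^2}\le\frac1T.\tag{10}
$$

**Step 4: The laws $\mathbb P_u$.** Clip the density of $\xi+s_u$ pointwise to $[\varphi/2,2\varphi]$. By (8), this changes it by at most $2\theta^2$ in $L^1$. After normalization we obtain a density $\tilde\varphi_u$ within total variation $2\theta^2$ of the original. Moreover,
$$
\tilde\varphi_u\le4\,\frac{1+2\theta^2}{1-2\theta^2}\,\tilde\varphi_{u'}\le5\tilde\varphi_{u'}.
$$
Couple $\xi_u\sim\tilde\varphi_u$ with $\xi$ so that $\xi_u=\xi+s_u$ with probability at least $1-2\theta^2$. Let $\Pi$ be a nearest-point map onto $\mathcal G$. Define $\mathbb P_u$ as the law of
$$
Z=\Pi(Z^0),\qquad X=\Pi(\mu+A\xi_u).
$$
Then (K3) holds, and the law $\nu$ of $Z$ does not depend on $u$. By (10) and $\operatorname{diam}\mathcal G\le1$,
$$
\mathbb E\|Z-Z^0\|\le2/T,\qquad \mathbb E\|X-X_u^0\|\le2/T+2\theta^2\le3/T.
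$$
This proves (K1). Put $K=\sum_uq(u)K_u$. The same estimates and (9) give
$$
\mathbb E_\nu\phi-\mathbb E_K\phi\le6/T\quad\text{for every convex $1$-Lipschitz }\phi.\tag{11}
$$

**Step 5: The law $\mathbb P_\circ$.** Let $\pi$ range over the couplings of $\nu$ and $K$. By the minimax theorem,
$$
\min_\pi\sum_z\Big\|\sum_x\pi(z,x)(z-x)\Big\|
=\max_{\|e_z\|\le1}\ \min_\pi\sum_{z,x}\pi(z,x)\langle e_z,z-x\rangle.
$$
Fix the vectors $e_z$. By linear programming duality, the inner minimum equals $\mathbb E_\nu\alpha-\mathbb E_K\beta$ for some functions on $\mathcal G$ with $\alpha(z)-\beta(x)\le\langle e_z,z-x\rangle$. The function
$$
\phi(x)=\max_{z\in\mathcal G}\{\alpha(z)+\langle e_z,x-z\rangle\}
$$
is convex and $1$-Lipschitz, and $\alpha\le\phi\le\beta$ on $\mathcal G$. By (11), the inner minimum is at most $6/T$. A coupling that minimizes the left side therefore satisfies (K2). ∎

### B. Proof of Lemma 2

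If $u$ belongs to no layer, then $L_t(u,v)=0\le f_t(u,v)$.

Otherwise, consider the kernel and the response map $Y$ of the layer containing $u$. Both are determined by the past. Put $F(x)=f_t(x,Y(x))$. Let $\gamma(x)$ be the conditional mean of $g_t$ when this layer and the point $x$ are drawn. Finally, put $Y'=(1-\lambda)\bar Y(Z)+\lambda v\in\mathcal Y$.

The probability of drawing the layer cancels the factor $1/m_t$ in $a_t(u)$. By the definitions of $r_t$ and $Q_u$, followed by the subgradient inequality,
$$
\begin{aligned}
\lambda\,\mathbb E_tL_t(u,v)
&=\mathbb E_u\big[F(X)+\langle\gamma(X),Y'-Y(X)\rangle\big]-(1-\lambda)\mathbb E_\circ F(X)\\
&\le\mathbb E_uf_t(X,Y')-(1-\lambda)\mathbb E_\circ F(X).
\end{aligned}
$$
Property (K1), the Lipschitz bound and joint convexity give
$$
\mathbb E_uf_t(X,Y')\le(1-\lambda)\mathbb E_uf_t(Z,\bar Y(Z))+\lambda f_t(u,v)+6/T.
$$
The law of $Z$ is the same under $\mathbb P_u$ and $\mathbb P_\circ$. By (K2) and Jensen's inequality,
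$$
\mathbb E_uf_t(Z,\bar Y(Z))
\le\mathbb E_\circ f_t\big(\mathbb E_\circ[(X,Y(X))\mid Z]\big)+6/T
\le\mathbb E_\circ F(X)+6/T.
$$
Combining the three displays and dividing by $\lambda$ proves the lemma. ∎

### C. Proof of Lemma 3

By (4)–(6),
$$
\ell_t(u)-L_t(u,v)=\sum_{i\in\mathcal N_f}h_{i,t}(u)+\langle b_t(u),v_t(u)-v\rangle.\tag{12}
$$
The second vector in the inner product in (5) is a difference of two points of $\mathcal Y_i$. Hence
$$
|h_{i,t}(u)|\le5a_t(u)D_i\|g_{i,t}\|.\tag{13}
$$
Equation (2), evaluated at $x_t$, gives $\sum_uw_{i,t}(u)h_{i,t}(u)=0$. The total weight of agent $i$ is therefore conserved, and $w_{i,T+1}(u)\le|\mathcal G|$.

Take logarithms and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. With sums restricted to the episodes in which agent $i$ updates its weights, we obtain
$$
\sum_t h_{i,t}(u)\le\frac{D_i^2\log|\mathcal G|}{\eta}+25\eta\sum_t a_t(u)^2\|g_{i,t}\|^2.
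$$
In a skipped episode, either $a_t(u)=0$ or $D_i<10\eta a_t(u)\|g_{i,t}\|$. In both cases (13) gives $h_{i,t}(u)\le50\eta a_t(u)^2\|g_{i,t}\|^2$.

Now sum over all episodes and agents. Since $\sum_iD_i^2\le1$ and $\sum_i\|g_{i,t}\|^2\le1$,
$$
\sum_t\sum_ih_{i,t}(u)\le\frac{\log|\mathcal G|}{\eta}+50\eta V(u).
$$
The updates (4) together form a projected gradient step on $\mathcal Y$, with $\|b_t(u)\|\le5\lambda a_t(u)\le a_t(u)$. By (7), the last term of (12) sums to at most $1/(2\eta)+\eta V(u)/2$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Since $R(T)\le T$, we may assume $\Gamma\le T$ and $\lambda\ge1/T$.

**Step 1: Concentration, uniformly over joint actions.** Fix $u$. The function $L_t(u,\cdot)$ is affine with slope $b_t(u)$, and $|L_t(u,v)|\le10a_t(u)$ on $\mathcal Y$. Put $\bar b_t=\mathbb E_tb_t(u)$. In the notation of Appendix B, $\bar b_t$ is either zero or $\mathbb E_u\gamma(X)$, so $\|\bar b_t\|\le1$.

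For the analysis only, fix $v'_1\in\mathcal Y$ and define
$$
v'_{t+1}=\mathcal P_{\mathcal Y}\big(v'_t+\eta(b_t(u)-\bar b_t)\big).
$$
By (7), for all $v\in\mathcal Y$,
$$
\sum_t\langle b_t(u)-\bar b_t,v-v'_t\rangle\le\frac1{2\eta}+\eta V(u)+\eta T.\tag{14}
$$
The point $v'_t$ is determined before episode $t$, and $s_t=\eta L_t(u,v'_t)$ satisfies $|s_t|\le1/2$. Since $e^{s-s^2}\le1+s$ on this range, the process
$$
\exp\sum_{\tau\le t}\big(s_\tau-s_\tau^2-\mathbb E_\tau s_\tau\big)
$$
is a supermartingale. By Markov's inequality, with probability at least $1-\delta/(2|\mathcal G|)$,
$$
\sum_t(L_t-\mathbb E_tL_t)(u,v'_t)\le100\eta V(u)+\Gamma/\eta.
$$
Add (14), apply Lemmas 2 and 3, and take a union bound over $u$. With probability at least $1-\delta/2$, all $u\in\mathcal G$ and $v\in\mathcal Y$ satisfy
$$
\sum_t\ell_t(u)-152\eta V(u)\le\sum_tf_t(u,v)+\frac{12}\lambda+\frac{2\Gamma+1}\eta+\eta T.\tag{15}
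$$

**Step 2: Exponential weights.** Put $\tilde\ell_t=\ell_t-200\eta a_t^2$, so that $|\tilde\ell_t|\le6a_t\le1/\eta$. The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives the usual bound
$$
\sum_t\langle p_t,\tilde\ell_t\rangle\le\sum_t\tilde\ell_t(u)+\frac\Gamma\eta+36\eta\sum_t\langle p_t,a_t^2\rangle.
$$
By (K2), $\sum_{u\in S_t}p_t(u)r_t(u)=m_t$. Thus $\langle p_t,\ell_t\rangle=c_t$ in every episode that is not idle. It follows that
$$
\sum_tc_t\le\sum_t\ell_t(u)-200\eta V(u)+\frac\Gamma\eta+\sum_t\Delta_t,\tag{16}
$$
where $\Delta_t=\mathbf 1\{t\text{ is idle}\}+236\eta\langle p_t,a_t^2\rangle$.

**Step 3: The remaining terms.** If a layer is drawn, then $\langle p_t,a_t^2\rangle=1/(\lambda^2m_t)$. Hence $0\le\Delta_t\le2/\lambda$. Since there are at most $\log T$ layers,
$$
\mathbb E_t\Delta_t\le\frac{400\eta}\lambda+\frac{236\eta\log T}{\lambda^2}\le\frac{300\eta\log T}{\lambda^2}.
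$$
Because $e^s\le1+2s$ on $[0,1]$, the process $\exp\big(\frac\lambda2\sum_{\tau\le t}(\Delta_\tau-2\mathbb E_\tau\Delta_\tau)\big)$ is a supermartingale. With probability at least $1-\delta/4$,
$$
\sum_t\Delta_t\le\frac{600\eta T\log T}{\lambda^2}+\frac{2\Gamma}\lambda.
$$
The Azuma–Hoeffding inequality gives $\sum_t(f_t(x_t,y_t)-c_t)\le\sqrt{T\Gamma}$ with probability at least $1-\delta/4$.

Finally, moving the zeroth-order part of the best joint action to $\mathcal G$ increases its total cost by at most one. Combining these facts with (15) and (16), with probability at least $1-\delta$,
$$
R(T)\le1+\frac{12+2\Gamma}\lambda+\frac{3\Gamma+1}\eta+\eta T+\frac{600\eta T\log T}{\lambda^2}+\sqrt{T\Gamma}.
$$
For our choice of $\eta$, the right side is $O(\lambda^{-1}\sqrt{\Gamma T\log T})$, which is the stated bound. The bound in expectation follows from $R(T)\le T$.

For Corollary 1, regard the other teams as the environment of team $j$. Their current actions are conditionally independent of its current draws, so Theorem 1 applies. A union bound gives part 1. Part 2 follows from Jensen's inequality. For part 3, add the two regret bounds, in which the incurred costs cancel, and apply Jensen's inequality to each team. ∎

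### E. Proof of Theorem 2

We work with joint actions $z=(z_0,\dots,z_n)\in[-1,1]^{n+1}$, where agent $0$ is the zeroth-order agent. The costs and subgradients below are bounded in terms of $n$ alone. An affine rescaling gives Assumptions 1 and 2 and changes only $c_n$ and $C_n$.

**Step 1: Two convex costs.** Let $0<12\epsilon\le\rho\le1$. For $\alpha\in\mathbb R^{n+1}$, define the convex functions
$$
W(\alpha)=\max_i\alpha_i-\min_i\alpha_i,\qquad G(\alpha)=\max\{-\rho,-\min_i\alpha_i\},
$$
$$
P(\alpha)=\max\{\alpha_0-2\rho-\min_i\alpha_i,\ G(\alpha)\}.
$$
Then $P\ge G\ge-\rho$, and $(P-G)(\alpha)=[\alpha_0-\rho-\max\{\rho,\min_i\alpha_i\}]_+$. Put
$$
\begin{aligned}
\chi(\alpha)&=(P-G)(-\alpha)-(P-G)(\alpha),\\
\omega(\alpha)&=(P+G)(-\alpha)+(P+G)(\alpha)+4\rho.
\end{aligned}
$$
The functions
$$
\omega+\chi=2P(-\alpha)+2G(\alpha)+4\rho,\qquad \omega-\chi=2G(-\alpha)+2P(\alpha)+4\rho
$$
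are convex and nonnegative. Therefore, for $\sigma\in\{-1,1\}$, the function
$$
F_\sigma(\alpha)=\epsilon\sigma\alpha_0+W(\alpha)+\big[W(\alpha)-\rho+\epsilon(\omega(\alpha)+\sigma\chi(\alpha))\big]_+
$$
is convex and piecewise affine. It is at least $\epsilon\sigma\alpha_0$. Equality holds on the diagonal of $[-2,2]^{n+1}$, because there $W=\chi=0$ and $\omega\le12$.

If $W\le\rho$, then $\chi=0$. If $W>\rho$, the bracket is positive for both signs. Thus
$$
F_+-F_-=2\epsilon\psi,\qquad \psi=\alpha_0+\chi.
$$
The value $\psi(\alpha)$ is $\alpha_0$ clipped to the interval
$$
\big[-\rho-\max\{\rho,\min_i(-\alpha_i)\},\ \ \rho+\max\{\rho,\min_i\alpha_i\}\big].
$$
Consequently,
$$
\psi(\alpha)^2\le|\alpha_0|\,(2\rho+|\alpha_1|).\tag{17}
$$
On each affine piece, $\nabla\psi$ is zero or a coordinate vector. Outside the closed set $\mathcal E=\{\min_i|\alpha_i|\ge\rho\}$, the function $\psi$ depends only on $\alpha_0$.

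To select subgradients, fix a polyhedral subdivision on whose cells both $F_+$ and $F_-$ are affine. At each point, use the gradients on one full-dimensional cell containing it, with the same cell for both signs.

**Step 2: The environments.** In each episode, draw independent variables $\xi_0,\dots,\xi_n$ with density $\kappa(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Put $\Xi_t(z)=\xi_0+\sum_{i\ge1}\xi_iz_i$. Let $\mathbb E'$ denote expectation given the transcript. Environment $\sigma$ acts as follows.

- If $\mathbb E'W(z_t)>\epsilon$, it sets $\mu_t=0$ and $f_t=W+\Xi_t$.
- Otherwise it sets $\mu_t=\mathbb E'z_{0,t}$ and $f_t(z)=F_\sigma(z-\mu_t\mathbf 1)+\Xi_t(z)$.

The choice of case and the number $\mu_t\in[-1,1]$ are the same functions of the transcript for both signs.

Compare the team with the fixed action $-\sigma\mathbf 1$. In the first case the conditional expected regret exceeds $\epsilon$. In the second case, the team's expected cost is nonnegative and the comparator's is $-\epsilon(1+\sigma\mu_t)$. In both cases the conditional expected regret is at least $\epsilon(1+\sigma\mu_t)$.

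Let $\mathrm{TV}$ be the total variation distance between the two laws of the full transcript. Averaging over $\sigma$ shows that one of the environments gives
$$
\bar R(T)\ge\epsilon T(1-\mathrm{TV}).\tag{18}
$$

**Step 3: Information in one episode.** In the first case the feedback law does not depend on $\sigma$. In the second case, put $\alpha=z_t-\mu_t\mathbf 1$. Independence and Jensen's inequality give
$$
\mathbb E'|\alpha_i|\le\mathbb E'|z_{i,t}-z_{0,t}|\le\epsilon\qquad(i\ge1).
$$
The triangle inequality then gives $\mathbb E'|\alpha_0|\le2\epsilon$. Using independence again, with (17) and Markov's inequality,
$$
\mathbb E'\psi(\alpha)^2\le5\epsilon\rho,\qquad \mathbb E'\mathbf 1_{\mathcal E}(\alpha)\le2(\epsilon/\rho)^{n+1}.\tag{19}
$$

Given the action, the exact feedback is equivalent to the vector $(c_t-\sum_{i\ge1}g_{i,t}z_{i,t},\,g_t)$. This vector is a translate of $(\xi_0,\dots,\xi_n)$. By Step 1, the translations for the two signs differ by a vector of squared norm at most $4\epsilon^2(2\psi^2+3\cdot\mathbf 1_{\mathcal E})$. For a scalar shift $\Delta$,
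$$
1-\int\sqrt{\kappa(s)\kappa(s-\Delta)}\,ds\le\frac{\Delta^2}2\int\big((\sqrt\kappa)'\big)^2=\frac{\pi^2\Delta^2}8.
$$
Hence, given any transcript, the two laws of the next action and feedback have Hellinger affinity at least $1-\zeta$, where
$$
\zeta=C\epsilon^2\big(\epsilon\rho+(\epsilon/\rho)^{n+1}\big)\tag{20}
$$
and $C$ is universal. Integrating one episode at a time, the full transcripts have affinity at least $1-T\zeta$. Therefore $\mathrm{TV}\le\sqrt{2T\zeta}$.

**Step 4: Parts 1 and 2.** For part 1, take
$$
\epsilon=c\,T^{-(n+2)/(4n+6)},\qquad \rho=12\epsilon^{n/(n+2)}.
$$
Then $\zeta=O(\epsilon^{(4n+6)/(n+2)})$. For sufficiently small $c$, we have $12\epsilon\le\rho\le1$ and $\mathrm{TV}\le1/2$. Equation (18) gives the exponent
$$
\frac{3n+4}{4n+6}=\frac34-\frac1{8n+12}.
$$

For part 2, the deterministic agent has $|\alpha_i|\le\epsilon<\rho$. Thus $\mathcal E$ never occurs, and the second term of (20) disappears. Taking $\rho=12\epsilon$ and $\epsilon=cT^{-1/4}$ proves the claim.

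**Step 5: Part 3.** We use the method of [3] with a smooth perturbation. Let $\rho=T^{-1/4}/2$. Agent $0$ keeps a point $\bar x_t\in[-1+\rho,1-\rho]$ and plays $x_t=\bar x_t+\rho\xi_t$, where $\xi_t$ has density $\kappa$. It forms the estimate
$$
\hat g_t=-\frac{c_t\,\kappa'(\xi_t)}{\rho\,\kappa(\xi_t)}.
$$
All agents take projected gradient steps of size $\rho/\sqrt T$, using $\hat g_t$ or $g_{i,t}$.

Integration by parts gives $\mathbb E_t\hat g_t=\mathbb E_t\partial_xf_t(x_t,y_t)$, and direct computation gives $\mathbb E_t\hat g_t^2\le\pi^2/\rho^2$. Almost surely, $x_t$ is an interior point at which $f_t(\cdot,y_t)$ is differentiable. At such a point, every subgradient in $y$ extends to a joint subgradient [18, Theorem 23.9], whose first coordinate must be $\partial_xf_t$. Thus, for any fixed $z$,
$$
\mathbb E_t\big[f_t(x_t,y_t)-f_t(z)\big]\le\mathbb E_t\big\langle(\hat g_t,g_t),(\bar x_t,y_t)-z\big\rangle+O_n(\rho).
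$$
Moving the first coordinate of $z$ into the smaller interval costs $O_n(\rho T)$. The projected gradient bound now gives
$$
\bar R(T)=O_n\big(\sqrt T/\rho+\rho T\big)=O_n(T^{3/4}).\qquad∎
$$
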